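# Binary Matrix Factorization over GF(2): A Quadratic Exponent under ETH and a Time–Accuracy Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Binary Matrix Factorization over GF(2): given a binary $m\times n$ matrix $A$, find a matrix of rank at most $k$ that differs from $A$ in as few entries as possible.

We show that, under the Exponential Time Hypothesis (ETH), no algorithm with output rank at most $k$ achieves any constant approximation ratio in $2^{O(k^{2-\epsilon})}\mathrm{poly}(mn)$ time, for any fixed $\epsilon>0$. Earlier lower bounds did not go beyond $2^{O(k)}$. We also give, for every $1\le\alpha\le k$, a randomized $O(\alpha)$-approximation that runs in $2^{(k^2/\alpha)\log^{O(1)}k}\mathrm{poly}(mn)$ time and does not increase the rank. Hence, under randomized ETH, the optimal exponent for constant-factor approximation is $k^{2\pm o(1)}$. If the Projection Games Conjecture also holds, the optimal exponent for ratio $k^\delta$ is $k^{2-\Theta(\delta)}$ for all small $\delta>0$.

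## 1. Introduction

A low rank approximation replaces an $m\times n$ matrix $A$ by the product $U\cdot V$ of an $m\times k$ matrix and a $k\times n$ matrix. In *Binary Matrix Factorization* (BMF), all three matrices have entries in $\{0,1\}$. We consider the variant in which the product is taken over $\mathbb F=\mathrm{GF}(2)$. Write $|M|$ for the number of nonzero entries of $M$, which for binary $M$ equals $\|M\|_F^2$, and let

$$\mathrm{OPT}_k(A)=\min_{U\in\mathbb F^{m\times k},\,V\in\mathbb F^{k\times n}}|A-U\cdot V|.$$

An *$\alpha$-approximation* returns factors of these dimensions with error at most $\alpha\cdot\mathrm{OPT}_k(A)$.

The problem amounts to recovering an unknown $k$-dimensional linear code from noisy codewords. It arises in independent component analysis over finite fields (Yeredor, 2011), and $\mathrm{OPT}_k(A)$ is the rigidity of $A$ in the sense of L. Valiant (1977).

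Dan et al. (2015) showed that the problem is NP-hard even for $k=1$, and gave an $O(k)$-approximation in $(mn)^{O(k)}$ time. Ban et al. (2019) and Fomin et al. (2018) gave approximation schemes whose running time is doubly exponential in $k$. Kumar et al. (2019) reached singly exponential time by guessing a small sketch of the optimal factor. Their algorithm achieves a constant ratio in $2^{O(k^3)}\mathrm{poly}(mn)$ time with output rank $O(k\log m)$. Velingker et al. (2023) obtained ratio $1+\epsilon$ in singly exponential time, again with output rank larger than $k$.

The known lower bounds are much weaker. For each constant ratio, Ban et al. (2019) rule out time $2^{k^\delta}$ for some $\delta>0$ under ETH. A reduction from a coding problem of dimension $O(k)$ cannot give more than $2^{O(k)}$, since one can list all codewords in that time. A sketch of the optimal factor, on the other hand, has about $k^2$ bits. This leaves open whether the cost of guessing a sketch is inherent, or whether finding the code is about as easy as decoding it.

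### 1.1. Our contributions

Our main result is that the cost is inherent. Under ETH, for every $\epsilon>0$, there is no constant-factor approximation running in

$$2^{O(k^{2-\epsilon})}\,\mathrm{poly}(mn)$$

time (Theorem 14). For randomized algorithms we assume randomized ETH.

The proof rests on an unconditional reduction (Theorem 11). It maps a nearest codeword instance of size $N$, with target weight $N^{1-o(1)}$ and gap $N^{o(1)}$, to a BMF instance of rank only $N^{1/2+o(1)}$. It loses a factor of five in the gap.

We complement this with an algorithm. For $1\le\alpha\le k$, we obtain a randomized $O(\alpha)$-approximation in

$$2^{(k^2/\alpha)\log^{O(1)}k}\,\mathrm{poly}(mn)$$

time, with output rank at most $k$ (Theorem 4). At $\alpha=1$ this matches the lower bound. At $\alpha=k$ it gives the ratio $O(k)$ of Dan et al. (2015) in $2^{k\log^{O(1)}k}\mathrm{poly}(mn)$ time.

In particular, any polynomial ratio $k^\delta$ allows an exponent polynomially smaller than $k^2$. Under ETH and the Projection Games Conjecture, we show that for small $\delta$ the exponent cannot drop to $k^{2-c\delta}$, where $c$ is an absolute constant (Theorem 15).

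Our lower bounds concern algorithms whose output has rank at most $k$. They do not cover bicriteria algorithms.

## 2. Technical overview

The algorithm follows the sketch-guessing approach of Kumar et al. (2019), but it guesses only a few corrections to entries it can see.

> **Input:** $A\in\mathbb F^{m\times n}$, a rank $k$, and $1\le\alpha\le k$.
>
> **Output:** factors $U',Z$ with error $O(\alpha)\,\mathrm{OPT}_k(A)$.
>
> 1. Sample a small pool of rows. Guess $s\approx k$ of them, with weights.
> 2. Sample a small pool of columns. Guess at most $k$ of them as a basis.
> 3. In each basis column, erase the lightest rows and guess at most $s/\alpha$ errors in the others.
> 4. Express each column of $A$ in this basis as well as possible, counting erased entries as errors. Let $Z$ be the matrix of coefficients.
> 5. Find the best $U'$ for $Z$, and output the best pair over all guesses.

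For the analysis, we choose the basis greedily in order of increasing noise. A typical column then uses only basis columns that are less noisy than itself, so the erasures cost at most $\alpha$ times its own noise. Berman & Karpinski (2002) gave a related tradeoff for the nearest codeword problem, where the code is known.

For the lower bound, call $PXQ^\top=S$ a *product equation* in the unknown matrix $X$. Finding the sparsest solution of one product equation is a special case of BMF. A $k\times k$ unknown has room for $k^2$ variables, but a product equation is far from a general linear system in them.

We first show that *six* product equations can express any sparse linear system, and can do so robustly. The main step uses Behrend's spheres to simulate an entrywise product by a few matrix products.

We then merge the six equations into one. Stacking their $P$'s and $Q$'s would create cross terms whose values we do not know. We therefore replace $X$ by $X\otimes I$ and cancel the cross terms with a self-orthogonal Reed–Muller code. This code has many low-weight words through each point. As a result, a cheating solution can make two equations see different values of $X$ only by paying for many off-diagonal entries.

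## 3. BMF over GF(2) with ratio $O(\alpha)$

Assume $2\le k\le\min(m,n)$. Fix optimal factors $U,V$, and put $E=A-UV$ and $\Delta=|E|$. For a matrix $Z$ with $n$ columns, let $\mathrm{cost}(Z)=\min_{U'}|A-U'Z|$. If $Z$ has at most $k$ rows, the minimizer can be found row by row in $2^k\mathrm{poly}(mn)$ time.

We write $M_i$ for the $i$th row of $M$. For nonnegative row weights $w$, let $\|M\|_w=\sum_iw_i|M_i|$. The same notation applies to column vectors.

We begin with a version of the halving procedure of Chierichetti et al. (2017) and Bringmann et al. (2017).

**Lemma 1** *Let $a_1,\dots,a_n$ be given vectors, and let $b_1,\dots,b_n$ be unknown vectors spanning a space of dimension at most $k$. Fix a weighted Hamming norm, and put $e_j=\|a_j-b_j\|$, $e=\sum_je_j$ and $T=\lfloor\log_2n\rfloor+1$. In time $(kT)^{O(k)}$ times a polynomial, one can split $[n]$ into at most $T$ layers and give each layer $L$ a set $\Pi_L\subseteq[n]$ of $O(kT)$ pivots. For some $\Gamma=O(kT^2)$, with probability at least $0.98$, every layer satisfies:*

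1. *$\sum_{j\in\Pi_L}e_j\le\Gamma e/|L|$;*
2. *each $a_j$ with $j\in L$ is within $\Gamma e/|L|$ of the span of $\{a_{j'}:j'\in\Pi_L\}$.*

**Proof:** Let $R$ be the set of indices not yet assigned. Draw $p=400kT$ pivots independently and uniformly from $R$. For $j\in R$, compute the distance from $a_j$ to the nearest sum of at most $k$ pivot vectors. The next layer consists of the $\lceil|R|/2\rceil$ indices with the smallest distances. There are at most $T$ rounds.

Among $p+1$ draws, at most $k$ have $b_j$ outside the span of the others. By symmetry, the expected fraction of $j\in R$ with $b_j$ outside the span of the pivots' $b$-vectors is at most $k/p$. By Markov's inequality, except with probability $2/(100T)$, this fraction is at most $1/4$ and the pivots have total noise at most $100Tpe/|R|$.

At most a quarter of $R$ has $e_j>4e/|R|$. So at least half of $R$ has distance at most $(100Tp+4)e/|R|$. Take $\Gamma=100Tp+4$. ■

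The next lemma is a form of code sparsification (Khanna et al., 2024) that also controls a cost vector. The proof adapts the sampling analysis of Fung et al. (2011).

**Lemma 2** *Let $U\in\mathbb F^{M\times k}$ with $M\ge2$, let $w_i>0$ be weights, and let $e_i\ge0$. There are weights $w'_i\in\{0\}\cup[w_i,Mw_i]$, of which $O(k\log^6M)$ are nonzero, such that*

$$\sum_iw'_ie_i\le4\sum_iw_ie_i\qquad\text{and}\qquad\|Uv\|_{w'}\ge\tfrac12\|Uv\|_w\ \text{ for all }v\in\mathbb F^k.$$

**Proof:** Discard the zero rows. Repeatedly remove a maximum-weight basis of the remaining rows, obtaining $\mathcal B_1,\mathcal B_2,\dots$. For $j'\le j$, each row $i\in\mathcal B_j$ is spanned by the rows of $\mathcal B_{j'}$ that have weight at least $w_i$.

Put $i\in\mathcal B_j$ in class $(a,b)$ if $2^a\le j<2^{a+1}$ and $2^b\le w_i<2^{b+1}$. Keep it independently with probability $p_a=\min(1,r2^{-a})$, and give it weight $w_i/p_a$ if it is kept. Here $r=\Theta(\epsilon^{-2}\log M)$ and $\epsilon=\Theta(\log^{-2}M)$. The expected number of rows kept is $O(kr\log M)$, and $\mathbf E[w'_i]=w_i$.

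Fix a nonempty class with $p_a<1$. For a vector $v$, let $z=\lfloor\|Uv\|_w/2^{a+b}\rfloor$. In one of $\mathcal B_1,\dots,\mathcal B_{2^a}$, the word $Uv$ has at most $z$ ones among the rows of weight at least $2^b$. That basis and those positions determine the restriction of $Uv$ to the class. So the restriction is zero if $z=0$, and each $z\ge1$ gives at most $M(M+1)^z$ restrictions.

Each such restriction has weight at most $2z\,2^{a+b}$, and each sampled row has weight at most $2^{a+b+1}/r$. By a Chernoff bound, the restriction loses more than $\epsilon z2^{a+b}$ of its weight with probability at most $\exp(-\epsilon^2zr/8)$. Take a union bound over restrictions, values of $z$, and the at most $M$ nonempty classes. With probability at least $0.9$, no $v$ loses more than $\epsilon\|Uv\|_w$ in any class.

Rows of weight below $\|Uv\|_w/(4M)$ contribute at most a quarter of $\|Uv\|_w$. The other rows in the support of $Uv$ lie in $O(\log^2M)$ classes, which together lose at most another quarter. Finally, the size bound and the cost bound each fail with probability at most $1/4$, by Markov's inequality. ■

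We can now justify Step 1.

**Lemma 3** *In $(k\log m)^{O(k)}\mathrm{poly}(mn)$ time one can sample a pool of $\mathrm{poly}(k\log m)$ rows with the following property. With probability at least $0.96$, there are weights $w$ supported on at most $s=k\log^{O(1)}(k\log m)$ rows of the pool, each nonzero weight being a power of two in $[m^{-O(1)},m^{O(1)}]$, such that*

1. *$\|E\|_w=O(\Delta)$;*
2. *$\mathrm{cost}(V')\le3\Delta+4\|U(V'-V)\|_w$ for every $V'\in\mathbb F^{k\times n}$.*

**Proof:** Apply Lemma 1 to the rows of $A$ and $UV$, and put $\sigma=1/(k\Gamma T)$. From each layer $L$, draw $q=\Theta((k+\log T)/\sigma)$ uniform rows and give each weight $|L|/q$. Give each pivot of $L$ weight $k\sigma|L|$. These rows form the pool. Let $w^0$ be their weights, added over repetitions.

The pivots contribute at most $\Delta$ to $\|E\|_{w^0}$, and the samples contribute $\Delta$ in expectation. So $\|E\|_{w^0}\le101\Delta$ except with probability $0.01$. By a Chernoff bound, except with probability $0.01$, the following holds for all $L$ and all $2^k$ vectors $v$: if $Uv$ has at least $\sigma|L|$ ones in $L$, then its sampled weight in $L$ is at least half that number of ones.

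Now prune each layer, for the analysis only. While some $Uv$ has nonempty support of size less than $\sigma|L|$ in the remaining rows, delete that support. Each deletion lowers the rank, so at most $k\sigma|L|$ rows are deleted. On the surviving rows, every $Uv$ has at most twice as many ones as its sampled weight.

Approximate a surviving row $A_i$ by $U_iV'$, with error at most $|E_i|+|U_i(V'-V)|$. By Lemma 1, a deleted row of $L$ is within

$$2\Gamma\Delta/|L|+\sum_{i\in\Pi_L}|U_i(V'-V)|$$

of the row space of $V'$. Summing over all rows gives $\mathrm{cost}(V')\le3\Delta+2\|U(V'-V)\|_{w^0}$.

Apply Lemma 2 to the pool with $e_i=|E_i|$, and round the weights up to powers of two. ■

**Choosing the columns.** The algorithm tries all weights of the form in Lemma 3. Consider a correct choice $w$, with support $I$. Let $a_j$ and $b_j$ be the $j$th columns of $A$ and $UV$, restricted to $I$. Put $e_j=\|a_j-b_j\|_w$ and $e=\sum_je_j=O(\Delta)$.

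Apply Lemma 1 to these columns. The column pool consists of all pivots, together with $q=100k\Gamma T$ uniform samples from each layer. Let $J=(j_1,\dots,j_r)$, with $r\le k$, be a basis of the pool's $b$-vectors, chosen greedily by increasing $e_j$. Let $B$ be the matrix with columns $b_{j_1},\dots,b_{j_r}$. Each pool column is spanned by basis columns that have no larger noise.

Call $j$ *regular* if $b_j$ is spanned by pool columns of noise at most $e_j$. Among $q+1$ draws from a layer $L$, at most $k$ fail to be spanned by other draws of no larger noise. So $L$ has at most $k|L|/q$ irregular columns in expectation, as in the sampling lemma of Karger et al. (1995).

Set $\hat e_j=e_j$ for regular $j$, and $\hat e_j=2\Gamma e/|L|$ for irregular $j\in L$. The irregular columns contribute at most $e/50$ in expectation. With probability at least $0.96$, Lemma 1 succeeds and $\sum_j\hat e_j\le2e$. In that case every $j$ has a vector $z_j^*\in\mathbb F^r$ such that

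$$\|a_j-Bz_j^*\|_w\le\hat e_j,\qquad\text{and}\qquad e_{j_c}\le\hat e_j\ \text{ whenever }(z_j^*)_c=1.\tag{1}$$

For regular $j$, represent $b_j$ in the basis. For irregular $j$, take the sum of pivots given by Lemma 1 and represent the corresponding sum of $b$-vectors.

**Guessing part of the basis.** For $c\le r$, let $N_c=\{i\in I:w_i<\alpha e_{j_c}/s\}$. Outside $N_c$, the vectors $a_{j_c}$ and $b_{j_c}$ differ in at most $s/\alpha$ positions. The algorithm guesses $J$, the sets $N_c$, and these positions. Each $N_c$ is a prefix of $I$ in weight order, so it has at most $s+1$ possible values.

For $z\in\mathbb F^r$, let $N(z)=\bigcup_{c:z_c=1}N_c$. A correct guess determines $Bz$ outside $N(z)$, so the algorithm can compute

$$\phi_j(z)=\sum_{i\in N(z)}w_i+\sum_{i\in I\setminus N(z)}w_i\cdot\mathbf 1[(Bz)_i\ne A_{ij}].$$

It finds a minimizer $z_j$ of $\phi_j$ by enumeration and sets $Z=(z_1,\dots,z_n)$. By (1), the rows of $N(z_j^*)$ have total weight at most $\alpha\hat e_j$. Hence

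$$\|a_j-Bz_j\|_w\le\phi_j(z_j)\le\phi_j(z_j^*)\le(1+\alpha)\hat e_j.$$

Let $V'=V_{*,J}Z$. Its row space lies in that of $Z$, and $\|U(V'-V)\|_w\le e+2(1+\alpha)e$. Lemma 3 now gives $\mathrm{cost}(Z)\le\mathrm{cost}(V')=O(\alpha)\Delta$.

The number of guesses is $(k\log mn)^{O(s)}(s+1)^{k+ks/\alpha}$. Since $\alpha\le k$, the total time is

$$2^{(k^2/\alpha)\log^{O(1)}(k\log mn)}\mathrm{poly}(mn).$$

If $\log mn\le k^3$, the logarithm in the exponent is $O(\log k)$. Otherwise the entire exponent is $O(\log mn)$. We have proved the following.

**Theorem 4** *For $k\ge2$ and $1\le\alpha\le k$, there is a randomized algorithm running in $2^{(k^2/\alpha)\log^{O(1)}k}\mathrm{poly}(mn)$ time which, with probability at least $0.9$, finds $U'\in\mathbb F^{m\times k}$ and $Z\in\mathbb F^{k\times n}$ with $|A-U'Z|=O(\alpha)\,\mathrm{OPT}_k(A)$.*

## 4. From linear systems to BMF

For a system $Hx=b$ over $\mathbb F$, let $\mathrm{val}(H,b)$ be the minimum Hamming weight of a solution, or $\infty$ if there is none. This is the nearest codeword problem in syndrome form. The system has *size $N$* if $H$ has at most $N$ rows, $N$ columns and $N$ nonzero entries. All constructions in this section are deterministic and take time polynomial in the sizes of their inputs and outputs.

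**Matrix programs.** A *matrix program* of width $\kappa$ and length $C$ computes matrices $X_1,\dots,X_C\in\mathbb F^{\kappa\times\kappa}$. Its input is $X_1$ and its output is $X_C$. Each later matrix is $LX_a$, $X_aR$ or $X_a+X_b$, where $X_a,X_b$ are earlier matrices and $L,R$ are constants.

The next proof uses the spheres of Behrend (1946) to find many independent scalar products inside a matrix product. This use of progression-free sets goes back to Ruzsa & Szemerédi (1978) and Coppersmith & Winograd (1990). Here we must also carry out the selection of entries by a short program.

**Lemma 5** *From a system $(H,b)$ of size $N$, one can construct a program of length $2^{O(\sqrt{\log N})}$ and width $\kappa$, where $\sqrt N\le\kappa\le\sqrt N\,2^{O(\sqrt{\log N})}$, together with a target $S_0$ and an index set $D_0$, such that*

$$\mathrm{val}(H,b)=\min\{\,|X_1[D_0,D_0]|:X_C=S_0\,\}.$$

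**Proof:** Introduce a chain of equal copies for each variable, and partial sums for each equation. This gives an equivalent system of size $N'=O(N)$ with at most three nonzero entries in every row and column.

Let $d\ge1$ be least with $2^{2d^2}\ge4N'$. Put $h=2^d$, $D=\{0,\dots,h-1\}^d$ and $\Omega=\{-h,\dots,2h-1\}^d$. Our matrices are indexed by $\Omega\times\Omega$. Since $d=O(\sqrt{\log N})$, the width $3^d|D|$ is as claimed.

Let $D_0$ be half of $D$. Place the original variables in $D_0\times D_0$ and the auxiliary variables elsewhere in $D\times D$. Index the equations by positions of $D\times D$, and let $S_0$ hold their right-hand sides. The program first zeroes all entries outside $D\times D$, using two multiplications. It remains to compute the system's linear map in length $2^{O(d)}$, which we do in four steps.

*Digit operations.* Consider a linear map that acts on the $c$th digits of the row and column indices, and as the identity on the other digits. It is a sum of at most $(3h)^4$ elementary maps, each sending one pair of digit values to another. Each elementary map has the form $X\mapsto LXR$. So a digit operation has length $2^{O(d)}$.

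*Spheres.* Let $X^{[r]}$ retain only the entries $(j,l)$ of $X$ with $\|j-l\|_2^2=r$, where distances are computed over the integers. Let $X^{c,r}$ retain the entries whose first $c$ digits contribute $r$ to this squared distance. Then

$$X^{c,r}=\sum_u\mu_{c,u}(X^{c-1,r-u}),$$

where the digit operation $\mu_{c,u}$ retains the entries with $(j_c-l_c)^2=u$. Since $r\le9dh^2$, all the matrices $X^{[r]}$ can be computed in length $2^{O(d)}$.

*Masks.* Let $X$ be supported on $D\times D$, and let $\Phi\in\mathbb F^{D\times D}$ be an arbitrary constant. We compute the entrywise product $\Phi\circ X$. Set $L_r(i,j)=\Phi(j,2j-i)$ if $\|i-j\|_2^2=r$ and $j,2j-i\in D$, and set it to zero otherwise. Let

$$Y=\sum_r\big(L_rX^{[r]}\big)^{[4r]}.$$

A term $L_r(i,j)X(j,l)$ contributes to $Y(i,l)$ only if $\|i-j\|_2=\|j-l\|_2=\frac12\|i-l\|_2$. This forces $i=2j-l$. Hence $Y(2j-l,l)=\Phi(j,l)X(j,l)$ for all $j,l\in D$, and the other entries of $Y$ vanish. Then $d$ digit operations move each position $(2j-l,l)$ back to $(j,l)$.

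*Permutations.* Identify $D\times D$ with $\{0,1\}^{2d^2}$. By Beneš (1964), every permutation of this set is an efficiently computable product of $O(d^2)$ stages. Each stage swaps some pairs of positions that differ in one fixed bit. Flipping that bit everywhere is a row or column permutation $F$. So the stage is $X\mapsto X+\Phi\circ(X+F(X))$, where $\Phi$ marks the swapped positions.

By König's edge-coloring theorem, the system's matrix is a sum of three partial permutation matrices. Each is a permutation followed by a mask. ■

**A constant number of equations.** A *grid system* of order $\kappa_1$ has as its unknown a $3\times3$ array $x=(x_{ab})$ of $\kappa_1\times\kappa_1$ matrices. It imposes one condition $L_bx_{*b}=S_b$ on each block column and one condition $x_{a*}R_a=S'_a$ on each block row.

**Lemma 6** *From a program of width $\kappa$ and length $C\ge2$ and a target $S_0$, one can construct a grid system of order $O(\kappa C\log C)$. The top-left $\kappa\times\kappa$ corners of its solutions are exactly the inputs with output $S_0$.*

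**Proof:** Let $\Lambda_1,\dots,\Lambda_C$ be the companion matrices of distinct irreducible polynomials of a common degree $\ell=O(\log C)$. Put $\Lambda=\bigoplus_c\Lambda_c\otimes I_\kappa$, with indices $(c,u,j)\in[C]\times[\ell]\times[\kappa]$.

If $\Lambda y=y\Lambda$, then $f(\Lambda)y=yf(\Lambda)$ for every polynomial $f$. Taking $f$ to be each of the irreducible polynomials shows that $y$ is block diagonal with respect to $c$. Let $X_c$ be its submatrix on the rows and columns $(c,1,\cdot)$. Conversely, any matrices $X_1,\dots,X_C$ arise in this way from $y=\bigoplus_cI_\ell\otimes X_c$, which commutes with $\Lambda$.

Let $J$ have ones at the positions $((c,1,j),j)$ and zeros elsewhere, padded with zero columns to be square. For block diagonal $y$, the matrix $yJ$ contains all the $X_c$ stacked vertically, and $J^\top y$ contains them side by side. So the left multiplications, the additions and the condition $X_C=S_0$ together form one equation $L'(yJ)=S'$. The right multiplications form one equation $(J^\top y)R'=0$.

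The intended solution is

$$x=\begin{pmatrix}y&y\Lambda&yJ\\ \Lambda y&y\Lambda&0\\ J^\top y&0&0\end{pmatrix}.$$

We impose the following conditions.

| Block | Column condition | Row condition |
|---|---|---|
| 1 | $x_{21}=\Lambda x_{11}$ and $x_{31}=J^\top x_{11}$ | $x_{12}=x_{11}\Lambda$ and $x_{13}=x_{11}J$ |
| 2 | $x_{12}=x_{22}$ | $x_{21}=x_{22}$ |
| 3 | $L'x_{13}=S'$ | $x_{31}R'=0$ |

They say exactly that $y=x_{11}$ commutes with $\Lambda$ and encodes a run of the program with output $S_0$. ■

**Robust equations.** We use the robust testability of tensor products of expander codes, with the explicit expanders of Capalbo et al. (2002).

**Theorem 7 (Dinur et al. (2006))** *There are constants $\rho,\delta_0>0$ with the following property. For every $\kappa_1$, one can construct in polynomial time a generator matrix $G\in\mathbb F^{n_0\times\kappa'}$, with $\kappa_1\le\kappa'\le n_0=O(\kappa_1)$, whose code has distance at least $\delta_0n_0$. Whenever all columns of $Y$ and all rows of $Z$ are codewords, some $x$ satisfies $|Y-GxG^\top|\le|Y-Z|/\rho$.*

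**Lemma 8** *There is a constant $c_0\in(0,1)$ with the following property. From a system $(H,b)$ of size $N$, one can construct an index set $D_0$ and six product equations in an $n_1\times n_1$ unknown, where $\sqrt N\le n_1\le\sqrt N\,2^{O(\sqrt{\log N})}$. For every $1\le t\le N$:*

1. *if $\mathrm{val}(H,b)\le t$, the equations have a common solution $X$ with $|X[D_0,D_0]|\le t$;*
2. *if each of the six equations has a solution within Hamming distance $c_0t$ of a matrix $X$, then $\mathrm{val}(H,b)\le|X[D_0,D_0]|+t$.*

**Proof:** Take the grid system from Lemmas 5 and 6, and pad it with zeros to the order $\kappa'$ of Theorem 7. We may assume that the first $\kappa'$ rows of $G$ form the identity. Put $\hat G=I_3\otimes G$ and $n_1=3n_0$. The encoding $\hat Gx\hat G^\top$ contains $x$ as a submatrix, which identifies $D_0$ with a set of its indices.

For each block column $b$, require that $X_{*b}=\hat Gy$ for some $y$ with $L_by=S_bG^\top$. This is a product equation: $Q$ selects the block column, and $P$ applies the parity checks of $\hat G$ and applies $L_b$ to the message coordinates. Impose the symmetric equation on each block row. The encoding of any grid solution satisfies all six equations, which proves the first claim.

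For the second claim, put $\xi=c_0t\le c_0n_0^2$, and let $X^{(1)},\dots,X^{(6)}$ be the nearby solutions. In block $(a,b)$, the solution for block column $b$ has all columns in the code, and the solution for block row $a$ has all rows in the code. They differ in at most $2\xi$ entries. Applying Theorem 7 in each block gives an array $x$ such that $\hat X=\hat Gx\hat G^\top$ is within $O(\xi)$ of $X$ and of every $X^{(e)}$.

Let $X^{(e)}$ be the solution for block column $b$. In that block column, every column of $\hat X-X^{(e)}$ is zero or has weight at least $\delta_0n_0$. For small enough $c_0$, fewer than $\delta_0n_0$ of these columns are nonzero. The matrix $(L_bx_{*b}-S_b)G^\top$ vanishes on all the other columns. Its rows are codewords, so it is zero, and $L_bx_{*b}=S_b$. The row conditions follow in the same way.

Thus $x$ solves the grid system. For small enough $c_0$ we also have $|\hat X-X|\le t$, which gives the claim. ■

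**One equation.** For positive integer weights $\omega$ on the indices, write $|X|_\omega=\sum_{i,j}\omega_i\omega_j\mathbf 1[X_{ij}\ne0]$. When an index is replaced by several copies, each copy keeps its weight.

P. Valiant (2005) and Kalachev & Panteleev (2022) used orthogonal pairs of codes to give tensor products that are not robustly testable. The next lemma turns this phenomenon into a way of merging equations.

**Lemma 9** *Let $P_eXQ_e^\top=S_e$, for $1\le e\le6$, be equations in an $n_1\times n_1$ unknown with weights $\omega$. Let $g\ge1$ and $\nu=2^{6(2g-1)}$. One can construct a single equation $PEQ^\top=S$ in an $n_1\nu\times n_1\nu$ unknown such that:*

1. *if $X$ solves all six equations, then $X\otimes I_\nu$ solves the new one;*
2. *if $E$ solves the new equation, then there are a matrix $X$ and, for each $e$, a solution $X^{(e)}$ of the $e$th equation with*

$$|X|_\omega\le\frac{2|E|_\omega}{\nu}\qquad\text{and}\qquad|X-X^{(e)}|_\omega\le\frac{24}{2^g}\cdot\frac{|E|_\omega}{\nu}.$$

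**Proof:** Let $\mathcal Y=\mathbb F^{2g-1}$. Let the rows of $K$ be the evaluation vectors on $\mathcal Y$ of the multilinear monomials of degree at most $g-1$. A product of two of them omits a variable, so it sums to zero over $\mathcal Y$. Hence $KK^\top=0$. The row space of $K$ contains the indicator vector of every $g$-dimensional affine subspace of $\mathcal Y$.

The inner indices will be the $\nu$ elements of $\mathcal Y^6$. Let $F_e$ be the sixfold tensor product with $K$ in position $e$ and the identity elsewhere. Let $F'_e$ have the identity in position $e$ and $K$ elsewhere. For $e\ne e'$, the $e$th factor of $F_eF_{e'}'^\top$ is $KK^\top$, so $F_eF_{e'}'^\top=0$.

Let $P$ stack the matrices $P_e\otimes F_e$, and let $Q$ stack the matrices $Q_e\otimes F'_e$. Let $S$ be block diagonal with blocks $S_e\otimes F_eF_e'^\top$. Block $(e,e')$ of $P(X\otimes I_\nu)Q^\top$ is

$$P_eXQ_{e'}^\top\otimes F_eF_{e'}'^\top.$$

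This proves the first claim.

Now let $E$ be any solution, and write $E_{yy'}$ for its $n_1\times n_1$ slice at the inner indices $y,y'$. Choose $z\in\mathcal Y^6$ uniformly. For each position $f$, independently choose a uniform $g$-dimensional affine subspace $T_f$ through $z_f$. Any given point other than $z_f$ lies in $T_f$ with probability

$$\frac{2^g-1}{2^{2g-1}-1}\le2^{1-g}.$$

Let $R_e\subseteq\mathcal Y^6$ be the product set with $T_e$ in position $e$ and $\{z_f\}$ in every other position $f$. Let $R'_e$ have $\{z_e\}$ in position $e$ and $T_f$ in every other position. Define

$$X=E_{zz},\qquad X^{(e)}=\sum_{y\in R_e,\ y'\in R'_e}E_{yy'}.$$

The indicator vectors of $R_e$ and $R'_e$ lie in the row spaces of $F_e$ and $F'_e$. Their inner product is $1$, because $R_e\cap R'_e=\{z\}$. Taking the corresponding linear combinations in block $(e,e)$ of $PEQ^\top=S$ gives $P_eX^{(e)}Q_e^\top=S_e$.

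The difference $X^{(e)}-X$ involves only slices with $y\ne y'$. Fix such a pair. The event $(y,y')\in R_e\times R'_e$ determines $z$: it requires $z_e=y'_e$, and $z_f=y_f$ for $f\ne e$. In a position $f$ with $y_f\ne y'_f$, it also requires $T_f$ to contain a specified point other than $z_f$. So the event has probability at most $2^{1-g}/\nu$. Therefore

$$\mathbf E\,|X-X^{(e)}|_\omega\le2^{1-g}|E|_\omega/\nu,\qquad\mathbf E\,|X|_\omega\le|E|_\omega/\nu.$$

Some outcome thus satisfies $|X|_\omega+\frac{2^g}{12}\sum_e|X-X^{(e)}|_\omega\le2|E|_\omega/\nu$. This proves the second claim. ■

**From one equation to BMF.** The last step borders a solution with heavily repeated rows and columns.

**Lemma 10** *Let $PEQ^\top=S$ be a solvable equation in an $n_2\times n_2$ unknown with weights $\omega$, and let $\lambda$ be the minimum of $|E|_\omega$ over its solutions. For any integer $\theta\ge0$, one can construct a matrix $A$ and a rank $k\le2n_2$ such that $\mathrm{OPT}_k(A)\le\lambda$, with equality whenever $\mathrm{OPT}_k(A)\le\theta$.*

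**Proof:** Let $E_0$ be any solution. Let the columns of $U_0$ and $V_0$ be bases of $\ker P$ and $\ker Q$, and put $k=\dim\ker P+\dim\ker Q$. For every $M$,

$$\mathrm{rank}\begin{pmatrix}M&U_0\\V_0^\top&0\end{pmatrix}=k+\mathrm{rank}(PMQ^\top).\tag{2}$$

To see this, change bases so that $U_0$ and $V_0$ consist of unit vectors, and use them to clear the corresponding rows and columns of $M$.

Form $A$ from this matrix with $M=E_0$. Repeat row $i$ and column $i$ exactly $\omega_i$ times for each $i\le n_2$. Repeat each border row and border column $\theta+1$ times. For a solution $E$, replacing $E_0$ by $E_0-E$ gives rank $k$ at cost $|E|_\omega$. So $\mathrm{OPT}_k(A)\le\lambda$.

Conversely, take an optimal approximation to $A$. Replace all copies of each row by the copy with the least error, and then do the same for the columns. Neither the rank nor the error increases. If the error is at most $\theta$, the border is now unchanged. By (2), the change $E$ to the top-left block satisfies $P(E_0-E)Q^\top=0$, so it is a solution. ■

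We now combine the lemmas. Let $1\le t\le N$ and $\alpha\ge2$ be integers. In Lemma 8, give weight $W=\lceil n_1^2/t\rceil$ to the indices in $D_0$ and weight $1$ to the others. Apply Lemma 9 with the least $g$ such that $48\alpha W^22^{-g}\le c_0$. Then $\nu=(\alpha W)^{O(1)}$.

If the merged equation has no solution, then $\mathrm{val}(H,b)>t$, and we output $A=I_2$, $k=1$ and $\tau=0$. Otherwise put $\tau=2W^2t\nu$ and apply Lemma 10 with $\theta=\alpha\tau$.

Suppose $\mathrm{val}(H,b)\le t$. The common solution from Lemma 8 has

$$|X|_\omega\le W^2t+Wn_1^2\le2W^2t.$$

So $\mathrm{OPT}_k(A)\le|X\otimes I_\nu|_\omega\le\tau$.

Suppose instead that $\mathrm{OPT}_k(A)\le\alpha\tau$. Lemmas 10 and 9 give a matrix $X$ with $|X|_\omega\le4\alpha W^2t$, and hence $|X[D_0,D_0]|\le4\alpha t$. Each of the six equations has a solution within distance $48\alpha W^2t2^{-g}\le c_0t$ of $X$. By Lemma 8, $\mathrm{val}(H,b)\le5\alpha t$.

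Finally, $k\le2n_1\nu$ and $W\le(N/t)2^{O(\sqrt{\log N})}$. This gives the following theorem.

**Theorem 11** *Given a system $(H,b)$ of size $N$ and integers $1\le t\le N$ and $\alpha\ge2$, one can deterministically construct in $\mathrm{poly}(N,\alpha)$ time a binary matrix $A$ and integers $k,\tau$, with*

$$k\le\sqrt N\cdot\big(2^{\sqrt{\log N}}\,\alpha N/t\big)^{O(1)},$$

*such that:*

1. *if $\mathrm{val}(H,b)\le t$, then $\mathrm{OPT}_k(A)\le\tau$;*
2. *if $\mathrm{val}(H,b)>5\alpha t$, then $\mathrm{OPT}_k(A)>\alpha\tau$.*

## 5. Hardness of BMF over GF(2)

By the sparsification lemma of Impagliazzo et al. (2001), ETH implies that 3SAT with $\ell$ clauses has no $2^{o(\ell)}$-time algorithm. Randomized ETH implies the same for bounded-error randomized algorithms.

A *projection game* is a bipartite graph with an alphabet $\Sigma$ and a possibly partial map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

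**Theorem 12 (Moshkovitz & Raz (2010))** *For $\eta=\eta(\ell)>0$, 3SAT with $\ell$ clauses reduces to a projection game with at most $\ell^{1+o(1)}\mathrm{poly}(1/\eta)$ edges and alphabet size at most $\exp(\mathrm{poly}(1/\eta))$, in time polynomial in these bounds. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\eta$.*

The passage to linear systems is due to Arora et al. (1997). We include it to keep track of the size.

**Lemma 13** *From a projection game with $t$ edges, one can construct a system $(H,b)$ of size $O(t|\Sigma|)$. If the game has value $1$, then $\mathrm{val}(H,b)\le t$. If it has value at most $\eta$, then $\mathrm{val}(H,b)\ge t/\eta$.*

**Proof:** Use a variable $x_{e,\sigma}$ for each edge and label, and require it to vanish if $\pi_e(\sigma)$ is undefined. Order the edges at each vertex, and impose:

- $\sum_\sigma x_{e,\sigma}=1$ for every edge $e$;
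- $x_{e,\sigma}=x_{e',\sigma}$ for consecutive edges $e,e'$ at a left vertex and every $\sigma$;
- $\sum_{\sigma\in\pi_e^{-1}(\sigma')}x_{e,\sigma}=\sum_{\sigma\in\pi_{e'}^{-1}(\sigma')}x_{e',\sigma}$ for consecutive edges $e,e'$ at a right vertex and every $\sigma'$.

A labeling that satisfies every edge gives a solution of weight $t$.

Conversely, a solution gives each left vertex $u$ a nonempty list $\mathcal L_u$ of labels, and its weight is $\sum_{(u,v)}|\mathcal L_u|$. Label each right vertex by some $\sigma'$ for which the sum in the third condition is $1$. Such a label exists by the first condition. Label each $u$ uniformly from $\mathcal L_u$. An edge $(u,v)$ is then satisfied with probability at least $1/|\mathcal L_u|$. By convexity, a solution of weight $\lambda t$ gives value at least $1/\lambda$. ■

Let $\alpha=\lceil(\log\ell)^{2\beta}\rceil$ and $\eta=1/(6\alpha)$. Here $\beta>0$ is a constant small enough that Theorem 12 gives $|\Sigma|=\ell^{o(1)}$. Lemma 13 yields a system with $N\le\ell^{1+o(1)}$ and $N/t=\ell^{o(1)}$. Theorem 11 then yields an instance of BMF with

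$$mn\le\ell^{O(1)}\qquad\text{and}\qquad k\le\ell^{1/2+o(1)}.$$

Its optimum is at most $\tau$ if the formula is satisfiable, and exceeds $\alpha\tau$ otherwise. For large $\ell$, an algorithm with ratio $O(\log^\beta(k+2))$ distinguishes the two cases. If it runs in $(mn)^{O(k^{2-\epsilon})}$ time, it decides the formula in $2^{\ell^{1-\epsilon/2+o(1)}}$ time, contradicting ETH. This proves our main theorem.

**Theorem 14** *Assume ETH. There is an absolute constant $\beta>0$ such that, for every $0<\epsilon<1$, no deterministic algorithm with output rank at most $k$ approximates BMF over $\mathrm{GF}(2)$ within ratio $O(\log^\beta(k+2))$ in $(mn)^{O(k^{2-\epsilon})}$ time. In particular, no constant ratio is achievable in $2^{O(k^{2-\epsilon})}\mathrm{poly}(mn)$ time. Under randomized ETH, the same holds for bounded-error randomized algorithms.*

The Projection Games Conjecture (Moshkovitz, 2015) asserts that, for some $c_1>0$ and all $\eta\ge\ell^{-c_1}$, Theorem 12 holds with alphabet size $\mathrm{poly}(1/\eta)$. Assume this, and repeat the argument with $\alpha=\lceil\ell^\delta\rceil$. We obtain $k\le\ell^{1/2+c_2\delta+o(1)}$ for an absolute constant $c_2>0$.

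For small $\delta$ and large $\ell$, this is at most $\ell^{2/3}$, so a ratio of $O(k^\delta)$ is at most $\alpha$. Since $(\frac12+c_2\delta)(2-5c_2\delta)<1$, we get the following with $c=5c_2$.

**Theorem 15** *Assume ETH and the Projection Games Conjecture. There is an absolute constant $c$ such that, for every sufficiently small $\delta>0$, no deterministic algorithm with output rank at most $k$ approximates BMF over $\mathrm{GF}(2)$ within ratio $O(k^\delta)$ in $2^{O(k^{2-c\delta})}\mathrm{poly}(mn)$ time. With randomized ETH in place of ETH, the same holds for bounded-error randomized algorithms.*

## 6. Conclusions

Under randomized ETH, constant-factor BMF over GF(2) with output rank at most $k$ has running-time exponent $k^{2\pm o(1)}$. The cost of guessing a sketch of the optimal factor is therefore essentially unavoidable. Accepting a ratio $O(\alpha)$, for $\alpha\le k$, divides the exponent by $\alpha$ up to logarithmic factors.

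It remains open whether $k^2/\alpha$ is the exact tradeoff, since Theorem 15 uses an additional conjecture and loses a constant in the exponent of $\alpha$. It is also open whether the quadratic exponent persists when the output rank may be $O(k\log m)$, as in Kumar et al. (2019).
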